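\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[breakable]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtcolorbox{rulebox}{breakable,colback=white,colframe=black,boxrule=0.5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Sur}{\mathsf{Surplus}}
\newcommand{\sel}{\mathsf{select}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{A Replacement for RANDAO, and the Exact Price of\\ Deterring Withholding under Additive MEV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proposer can bias Ethereum's randomness beacon, RANDAO, by withholding its block, and maximal extractable value (MEV) can strengthen the incentive to do so. We ask when a beacon that uses one unique signature per block can remove this incentive altogether. We assume ideal cryptography, fixed stake, and an adversary that withholds blocks but does not fork.

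We give a simple beacon under which honest proposing exactly maximizes the long-run reward of an adversary with stake $\alpha$, provided that extra slots never hurt and a miss costs at least $2\alpha$ times the largest marginal value of a slot. Without slashing, it covers every $\alpha<1$ under uniform rewards and every $\alpha\le0.6$ under $40\%$ reward rollover. For i.i.d.\ additive block values with mean $m$ and minimum miss cost $c$, a flat fine of $(\alpha m-c)^+$ suffices. For these rewards, in the large-population model, no beacon with bounded lookahead makes honesty optimal with a smaller mean fine.

Our beacon replaces each missed contribution by an entry of a public list. Some such predictability is necessary: in the same setting, every beacon that is fully refreshed by a bounded run of blocks, RANDAO included, is manipulable at every stake under any bounded fines.
\end{abstract}

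\section{Introduction}

Ethereum chooses block proposers by lottery, and it draws the lottery from the proposers' own signatures. A proposer sees its signature before anyone else and can suppress it by missing its slot. Alpturer and Weinberg \cite{AW24} computed what this option is worth. For instance, an adversary with $20\%$ of the stake can propose in $20.68\%$ of the slots.

Alpturer, Hope, and Weinberg \cite{AHW26} extended the computation to MEV and found that reward rollover and multi-block rewards increase the gain. They evaluate two mitigations. Longer epochs reduce the gain, and a particular slashing curve for the last slots of an epoch makes honesty $\varepsilon$-optimal. They ask whether other curves are cheaper for honest validators, and what an adversary can do by adapting within an epoch.

A more basic question is whether the incentive has to exist. Known ways around it use threshold cryptography, delay functions, an external source of randomness, or a schedule fixed far in advance. We ask what can be done with the ingredients that RANDAO already uses.

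\textbf{We construct a beacon with one signature per block for which, under uniform rewards, withholding yields no long-run gain at any stake and no slashing is needed. The guarantee extends to bounded MEV when misses are costly enough. For additive MEV and a large population, the required cost is the least possible among beacons with bounded lookahead.}

\subsection{Overview of Methodology}

Two quantities govern our results: what a miss costs, and what a future slot is worth. MEV moves both.

\begin{example}[Reward Rollover]\label{ex:roll}
In the per-slot model of \cite{AHW26}, a block is worth $1$, and $0.4$ of a missed reward passes to the next block. A future slot is worth $1$, but a miss may cost only $0.6$.
\end{example}

\begin{example}[Fluctuating Block Values]\label{ex:add}
Suppose that block values are i.i.d.\ and that a proposer learns the value when its slot arrives. A future slot is worth the mean, but an adaptive adversary can choose to miss only its cheapest blocks.
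\end{example}

\begin{example}[Multi-block MEV]\label{ex:multi}
If consecutive blocks earn a premium, then a future slot that joins two of the adversary's runs is worth more than the isolated block sacrificed to obtain it.
\end{example}

\subparagraph*{Construction.}
In RANDAO, a single miss can redraw a whole epoch. We first let each signature choose only one proposer, $\ell$ slots later. This is not enough. If the fallback after a miss is a new hash value, the adversary can wait for a fallback that selects one of its validators, whose signature selects another, and so on. Such a chain eventually outweighs any fixed cost.

We therefore take fallbacks from a public \emph{standby list}, in order, and advance the list only when a slot is missed. Waiting now achieves nothing. To reach a good entry, the adversary must pay for a miss at every entry before it. In the long run it receives average entries, and under uniform rewards each miss buys at most $\alpha$ slots at the price of one block.

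\subparagraph*{Lower bounds.}
Any beacon with bounded lookahead must, on average, single out one new proposer per slot. We show that the adversary can veto this step when the validators singled out are honest, gaining $\alpha$ slots per proposer vetoed. The difficulty is that a general beacon may narrow down its choice gradually, and may use what it learns from a miss to retaliate. A second argument shows that a beacon with no lasting predictability occasionally offers an arbitrarily large gain for boundedly many misses.

\subsection{Related Work}

\subparagraph*{RANDAO Manipulation.}
The closest works are \cite{AW24,AHW26}, which compute optimal attacks on RANDAO. We take from them the withholding game, the sample reward models, and the treatment of slashing as part of the reward. Nagy et al.\ \cite{NTSL25} obtain stronger attacks by forking out honest blocks. Forks are outside our model, as they are outside those of \cite{AW24,AHW26}.

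\subparagraph*{Seed Chains.}
The rule that a proposer signs the current seed to produce the next is due to Algorand \cite{CM19}, which hashes the current seed when no block is produced. Its cryptographic self-selection is profitably manipulable by arbitrarily small players \cite{FHWY22}, and \cite{FGHHWY24} computes optimal manipulations. Our beacon interleaves $\ell$ seed chains with public proposers and changes the fallback rule. Brown-Cohen et al.\ \cite{BNPW19} prove incentive barriers for longest-chain protocols through attacks on the chain, whereas our impossibility results use withholding alone.

\subparagraph*{Other Beacons.}
Secret sharing recovers withheld contributions \cite{KRDO17}, and verifiable delay functions hide their effect until it is too late to withhold \cite{BBBF18}. The former needs an honest quorum and the latter a bound on the adversary's speed, whose economics are studied in \cite{SC26}. Round-robin selection \cite{AK18} gives up an unpredictable schedule. Our beacon can be biased, but under the stated conditions the bias does not pay for itself.

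\subparagraph*{Techniques.}
Indexing randomness by the number of redraws recalls the resampling table of Moser and Tardos \cite{MT10}. Controlling incentives by tying many decisions together recalls Jackson and Sonnenschein \cite{JS07}. Attacking a protocol where a conditional probability jumps is an idea of Cleve and Impagliazzo \cite{CI93}.

\subsection{Main Contributions}
\begin{itemize}
\item We introduce the standby beacon. For rewards with bounded nonnegative marginal values, honesty is exactly optimal once a miss costs an explicit threshold, even against adversaries that adapt slot by slot (Theorem~\ref{thm:main}). The theorem also bounds the gain for every monotone reward.
\item For additive rewards and a large population, we determine the least mean fine that makes honesty optimal, over all beacons with bounded lookahead and all history-dependent fines. It is $(\alpha m-c)^+$ (Theorem~\ref{thm:price} and Corollary~\ref{cor:price}). For these rewards, this answers the exact ($\varepsilon=0$) form of the slashing question of \cite{AHW26} when the beacon may also be chosen.
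\item In the same setting, no bounded fines make honesty optimal for RANDAO or for any other self-refreshing beacon (Theorem~\ref{thm:refresh}).
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:model} sets up the game. Section~\ref{sec:beacon} presents the beacon and its guarantee, which Section~\ref{sec:results} applies to specific rewards. Sections~\ref{sec:slash} and~\ref{sec:refresh} give the lower bounds, and Section~\ref{sec:conc} discusses limitations. The proofs are in the appendix.

\section{Modeling Beacons}\label{sec:model}

\subsection{Background}

\subparagraph*{Signatures.}
For each validator $u$ and message $x$, the hashed signature $\sigma_u(x)$ is an independent uniform element of $[0,1]$. Only the owner of $u$ can compute it, and anyone can verify it. There is also a public sequence $\rho=(\rho_1,\rho_2,\dots)$ of independent uniform values, which models the hashes of an initial seed.

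\subparagraph*{Beacons.}
The \emph{history} after slot $t$ is $h_t=(\rho,a_1,\dots,a_t)$. A \emph{beacon} is a measurable rule that maps $h_{t-1}$ to a proposer $L_t$, a message $x_t$, and a fine $\kappa_t\ge0$. If $L_t$ proposes, then $a_t=\sigma_{L_t}(x_t)$, which we call its \emph{reveal}. If it misses, then $a_t=\bot$ and it is slashed by $\kappa_t$. The tail slashing of \cite{AHW26} fits this form when each miss is charged the increase that it causes in the total penalty.

\subparagraph*{Modeling Assumptions.}
\begin{enumerate}[(a)]
\item Keys, stakes, and ownership are fixed independently of $\rho$.
\item One adversary holds a fraction $\alpha\in(0,1)$ of the stake. Other validators never miss.
\item The adversary's only action is to propose or miss in its own slots. It may use the history, all of its own signatures, and side information independent of $\rho$ and $\sigma$.
\end{enumerate}
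Our positive results hold for any set of validators. The lower bounds use the \emph{large-population model}, in which validators are points of $[0,1]$ and each validator encountered is adversarial independently with probability $\alpha$. This matches the idealization in \cite{AHW26} that different slots have different validators.

\subsection{Withholding Game}

Fix a horizon $T$. Let $z\in\{0,1\}^T$ indicate the slots assigned to the adversary, and let $M$ be the number of these that it misses. The \emph{honest strategy} never misses.

\begin{definition}[Reward model]\label{def:reward}
A reward model has \emph{profile} $F:\{0,1\}^T\to\R$ and \emph{miss cost} $c\ge0$ if every strategy has expected reward, before fines, at most $\E[F(z)]-c\,\E[M]$, with equality for the honest strategy. Its \emph{marginal values} are the differences $F(z+e_j)-F(z)$ for $z_j=0$, where $e_j$ is the $j$th unit vector.
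\end{definition}

Thus $F(z)$ is the value of proposing in all assigned slots. It may couple distant slots and vary over time. Bounds on $c$ and on the marginal values are understood to hold for every $T$.

\begin{definition}[Additive rewards]
In an \emph{additive} model, the pairs $(v_t,c_t)$ are i.i.d., nonnegative, integrable, and independent of all other randomness. The $t$th pair is disclosed in slot $t$, after $L_t$ is fixed. Proposing earns $v_t$ and missing earns $v_t-c_t$. We write $m=\E[v_t]>0$ and $c=\operatorname{ess\,inf}c_t$.
\end{definition}

Example~\ref{ex:add} is the case $c_t=v_t$. Since $v_t$ is independent of $z_t$, an additive model has profile $m\sum_t z_t$ and miss cost $c$. Its block values may be unbounded.

\subparagraph*{Objective.}
Let $\Gain_T$ be a strategy's expected reward over $T$ slots, net of fines, minus that of the honest strategy. \emph{Honesty is optimal} if $\limsup_T\Gain_T/T\le0$ for every strategy. The beacon is \emph{manipulable} if $\liminf_T\Gain_T/T>0$ for some strategy.

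\section{The Standby Beacon}\label{sec:beacon}

\subsection{Construction}

Let $\sel$ map a uniform value to a validator with probability proportional to stake. In the large-population model it is the identity.

\begin{rulebox}
\textbf{Standby beacon} with lookahead $\ell\ge1$ and flat fine $\kappa\ge0$.

Set the seeds $S_j:=\rho_j$ for $1\le j\le\ell$, and set $k:=0$. In slot $t=1,2,\dots$:
\begin{enumerate}
\item The proposer is $L_t:=\sel(S_t)$.
\item If it proposes, set $S_{t+\ell}:=\sigma_{L_t}(S_t)$.
\item If it misses, fine it $\kappa$, set $k:=k+1$, and set $S_{t+\ell}:=\rho_{\ell+k}$.
\end{enumerate}
\end{rulebox}

Besides the initial seed, the beacon stores $\ell$ seeds and one counter. Under honest play the proposers are i.i.d.\ and proportional to stake, and each becomes public $\ell$ slots ahead. Each miss assigns one slot to a validator from the public list.

\subsection{Reward Guarantees}

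Call a residue class of slots modulo $\ell$ a \emph{lane}. The adversary can compute the future of a lane up to and including the first honest proposer. If $K$ of its own validators come first, then its probabilities of owning the successive slots of the lane, should nobody miss, are
\[
\lambda_K=(\underbrace{1,\dots,1}_{K},0,\alpha,\alpha,\dots).
\]
A miss exchanges some $\lambda_J$ for the $\lambda_K$ of the next standby entry. The adversary can influence $J$ and the position of the exchange, so we need a bound that depends on $K$ alone. For $0\le b\le p$, define
\[
g(0)=(\alpha p-b)^+,\qquad g(K)=(1-\alpha)pK+\alpha(p-b)\quad(K\ge1).
\]

\begin{lemma}[Value of one miss]\label{lem:miss}
Let $\Psi$ be a function on sequences in $[0,1]$ that are eventually equal to $\alpha$. Suppose that raising any coordinate by $x$ raises $\Psi$ by an amount in $[bx,px]$. Then replacing a subsequence $\lambda_J$ by $\lambda_K$ raises $\Psi$ by at most $g(K)$.
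\end{lemma}

A standby entry has $\Pr[K=n]=(1-\alpha)\alpha^n$. Let $V$ be the variance of $g(K)$. Its mean is
\begin{equation}\label{eq:theta}
\theta=\alpha p+\alpha^2(p-b)+(1-\alpha)(\alpha p-b)^+ .
\end{equation}
We always have $\theta\le2\alpha p$. If $b\ge\alpha p$ then $\theta\le(1+\alpha)\alpha p$, and if $b=p$ then $\theta=\alpha p$.

To cover marginal values above $p$, consider an honest player who sees the whole schedule and may buy further slots at price $p$ each. With $z$ i.i.d.\ Bernoulli$(\alpha)$, this option is worth
\[
\Sur_p=\E\Bigl[\max_{z'\ge z}\bigl(F(z')-F(z)-p\,\|z'-z\|_1\bigr)\Bigr].
\]

\begin{theorem}\label{thm:main}
Consider a reward model with miss cost $c$ whose marginal values are at least $b\ge0$. Let $p\ge b$ and suppose that $c+\kappa\ge\theta$. Under the standby beacon, every strategy and every horizon satisfy
\[
\Gain_T\le\Sur_p+\alpha b\ell+\min\Bigl\{2\sqrt{VT},\ \frac{V}{2(c+\kappa-\theta)}\Bigr\},
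\]
where the last fraction is read as $\infty$ if $c+\kappa=\theta$. In particular, if all marginal values lie in $[b,p]$, then $\Sur_p=0$ and honesty is optimal. If in addition $c+\kappa>\theta$, the total gain is bounded independently of $T$.
\end{theorem}

Since $\theta$ is nondecreasing in $\alpha$, the same fine also deters every smaller coalition.

\section{MEV Models and Results}\label{sec:results}

Table~\ref{tab:results} lists consequences of Theorem~\ref{thm:main} with no slashing. Each follows by checking $\theta\le c$ in \eqref{eq:theta}.

\begin{table}[h]
\centering
\caption{Stakes at which honesty is optimal under the standby beacon with $\kappa=0$.}
\label{tab:results}
\begin{tabular}{lcccl}
\toprule
Reward model & $b$ & $p$ & Miss cost & Stake\\
\midrule
Uniform & $1$ & $1$ & $1$ & all $\alpha<1$\\
$40\%$ rollover & $1$ & $1$ & $0.6$ & $\alpha\le0.6$\\
Additive & $m$ & $m$ & $c$ & $\alpha\le c/m$\\
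Adjacent pairs & $1$ & $4\sqrt2-3$ & $1$ & $\alpha\le0.31$\\
Repeated threshold & $1$ & $11$ & $1$ & $\alpha\le0.084$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Warm-up: Uniform Rewards}
With one unit per block, $\theta=V=\alpha$, so
\[
\Gain_T\le\alpha\ell+\frac{\alpha}{2(1-\alpha)}\qquad\text{for every }T.
\]
For $\alpha=0.35$ and $\ell=32$ this is fewer than $12$ blocks in total, however long the game runs. Under RANDAO the same adversary proposes in $36.97\%$ of the slots \cite{AW24,AHW26}, a gain of about $140$ blocks per day.

\subsection{Per-slot MEV}
With rollover (Example~\ref{ex:roll}) the reward is at most $\sum_tz_t-0.6M$, so $c=0.6$ and $\theta=\alpha$. With additive rewards, $\theta=\alpha m$. Rare, very valuable blocks therefore matter only through their mean, as long as they cannot be forecast. Both conclusions survive independent accidental misses by honest validators (Appendix~\ref{apx:main}).

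\subsection{Multi-block MEV}
Suppose that a maximal run of $k$ proposed blocks earns $f(k)$ and that a miss ends a run (Example~\ref{ex:multi}). The marginal values have the form $f(i+j+1)-f(i)-f(j)$ with $f(0)=0$, and we may take $c=b$.
\begin{itemize}
\item \textbf{Adjacent Pairs.} Let $f(k)=k+(2\sqrt2-2)(k-1)$ for $k\ge1$. This agrees with the smooth model $k^{3/2}$ of \cite{AHW26} for $k\le2$.
\item \textbf{Repeated Threshold.} Let $f(k)=k+10\lfloor k/5\rfloor$. This agrees with their threshold model for $k\le9$. Their version pays the bonus once per run, which makes it non-monotone, so our theorem does not cover it. For the repeated version at $\alpha=0.1$, a flat fine of $0.29$ suffices.
\item \textbf{Smooth Model.} For $f(k)=k^{3/2}$, with runs counted within $32$-slot epochs, long runs have large marginal values. At $\alpha=0.1$ and $\kappa=0$ we obtain a bound and not exact optimality. We may take $p=9$, so $\Gain_T\le\Sur_9+O(1)$. A purchase at this price pays only if it completes a run of at least eight slots.
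\end{itemize}

\section{Optimal Slashing}\label{sec:slash}

We now compare the standby beacon with every other choice of beacon and fines. This section and the next use the large-population model and additive rewards.

\subsection{Lookahead and Mean Fine}

A \emph{branch} is a finite sequence of propose/miss decisions, starting at slot $1$. Its \emph{ideal run} gives the beacon an independent uniform reveal in every proposed slot. The following conditions are imposed on ideal runs, for almost every history of every branch.

\begin{definition}\label{def:look}
A beacon has \emph{lookahead $\ell$} if
\begin{enumerate}[(B1)]
\item no validator is chosen for two slots, and
\item given $h_s$, if no later slot is missed, then $L_j$ has an atomless law for every $j>s+\ell$.
\end{enumerate}
It has \emph{mean fine at most $\kappa$} if there is a constant $C\ge0$ such that, given $h_s$ and with no later misses, $\E[\kappa_{s+1}+\dots+\kappa_{s+n}]\le\kappa n+C$ for all $s$ and $n$.
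\end{definition}

Condition (B1) holds when proposers are sampled independently from a large population. Condition (B2) says that, absent further misses, the public cannot guess a proposer more than $\ell$ slots ahead. A beacon may reassign slots and change its fines after a miss. The mean fine measures what an isolated accident at a random slot costs an honest validator. The standby beacon satisfies both conditions, and its mean fine is its flat fine.

By (B1), a fixed branch run with actual signatures has the law of its ideal run. There are countably many branches, so null events of ideal runs remain null under every strategy.

\subsection{Slashing Magnitudes}

For a history $h$, let $\mu_h(u)$ be the probability that $u$ is chosen for a future slot if there are no further misses. By (B2), $\sum_u\mu_h(u)\le\ell$. Write $hr$ for $h$ extended by the reveal $r$. Given levels $1>\tau_1>\dots>\tau_{D+1}>0$, define
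\[
\Phi_i(h,r)=\{u:\ \mu_h(u)\le\tau_{i+1},\ \mu_{hr}(u)>\tau_i\},
\qquad
w_i(h,r)=\sum_{u\in\Phi_i(h,r)}\mu_{hr}(u).
\]
The members of $\Phi_i$ are the validators whose chances the reveal lifts over the whole interval $(\tau_{i+1},\tau_i]$. A proposer's chance rises from $0$ to $1$ in $\ell$ steps, so it must jump over most of these intervals.

\begin{lemma}[Jumps]\label{lem:jump}
Consider a beacon with lookahead $\ell<D$, continued from $h_s$ without misses. If $(t,i)$ is drawn independently and uniformly from $\{s+\ell+1,\dots,s+\ell+D\}\times\{1,\dots,D\}$, then
$\E[w_i(h_{t-1},a_t)]\ge(1-\ell/D)^2$.
\end{lemma}

Our adversary withholds when $w_i$ is large compared with the fine and every member of $\Phi_i$ is honest. We place the levels so far apart that the beacon, which never sees the withheld reveal, can hardly ever guess a member of $\Phi_i$. It therefore cannot recover the adversary's gain by scheduling validators that the miss showed to be honest.

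\begin{theorem}\label{thm:price}
In the large-population model with additive rewards, every beacon with finite lookahead and mean fine at most $\kappa<\alpha m-c$ is manipulable.
\end{theorem}

Together with Theorem~\ref{thm:main} for $b=p=m$, this gives the exact price of deterrence.

\begin{corollary}\label{cor:price}
In the large-population model with additive rewards, fix $\alpha\in(0,1)$ and $\ell\ge1$. The least mean fine with which a beacon of lookahead $\ell$ makes honesty optimal is $(\alpha m-c)^+$. The standby beacon attains it with a flat fine.
\end{corollary}

The price does not depend on $\ell$, so a longer lookahead does not make exact deterrence cheaper. Also, an additive model with $m=p$ has marginal values in $[b,p]$. A beacon with finite lookahead that handles all such models therefore needs $c+\kappa\ge\alpha p$. Hence $\theta$ is within a factor $2$ of the best threshold for this class, and within a factor $1+\alpha$ when $b\ge\alpha p$.

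\section{Necessity of a Predictable Fallback}\label{sec:refresh}

The next standby validator can be known long before its slot is. One might prefer a beacon in which $\ell$ consecutive blocks erase all such knowledge.

\begin{definition}
A beacon is \emph{self-refreshing} if it satisfies (B1) and, for some $\ell$, the following holds in ideal runs. Given $h_s$, if slots $s+1,\dots,s+\ell$ are proposed, then $L_j$ has an atomless law for every $j>s+\ell$ and every fixed pattern of later misses.
\end{definition}

Idealized RANDAO is self-refreshing with $\ell=64$: one reveal makes every later mix uniform, and the mix selects the proposers two epochs later.

In a self-refreshing beacon, two branches that have drifted apart never choose the same validator again.

\begin{lemma}[Separation]\label{lem:sep}
Run a self-refreshing beacon on all branches with the same $\rho$ and $\sigma$. Almost surely, the following holds for every finite family $\mathcal B$ of branches. Let $Q$ be the set of validators chosen on these branches, and let $R\subseteq Q$ be those that propose on at least one of them. Extend a length-$s$ prefix of a member of $\mathcal B$ by $\ell$ proposals. If these $\ell$ proposers lie outside $R$, then no further extension chooses a member of $Q$ after slot $s+\ell$.
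\end{lemma}

Consequently, at most $\ell$ misses lead to an entirely different future. With positive probability, the adversary owns a long initial stretch of that future and can verify this in advance.

\begin{theorem}\label{thm:refresh}
In the large-population model with additive rewards, every self-refreshing beacon with uniformly bounded fines is manipulable, for every $\alpha\in(0,1)$.
\end{theorem}

The gain that we exhibit is very small, so the theorem is consistent with the $\varepsilon$-optimality found in \cite{AHW26}. It shows that bounded slashing of RANDAO cannot reach $\varepsilon=0$.

\section{Conclusion}\label{sec:conc}

The incentive to withhold is not an unavoidable consequence of drawing randomness from proposers' signatures. For additive rewards and a large population, a beacon with bounded lookahead can remove it exactly when the cheapest miss, together with the mean fine, costs at least $\alpha$ times the mean block value. The standby beacon meets this threshold, and it loses at most a factor of two on the class of bounded monotone rewards.

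\subparagraph*{Future work.}
Our guarantees have three main limits. First, an adversary that forks out honest blocks could advance the standby list without missing its own slots. Allowing later blocks to carry an orphaned reveal is a natural repair that we have not analyzed. Second, keys and stakes must be fixed before the list is drawn, so a changing validator set requires the list to be renewed. Third, we do not claim that the standby beacon improves on RANDAO when the condition of Theorem~\ref{thm:main} fails, or when large forecastable rewards make $\Sur_p$ large. It would be useful to have one beacon that is optimal on both sides of the threshold.

\begin{thebibliography}{99}
\small
\bibitem{AK18} M.~Ahmed-Rengers and K.~Kostiainen. Don't mine, wait in line: Fair and efficient blockchain consensus with robust round robin. arXiv:1804.07391, 2018.
\bibitem{AHW26} K.~Alpturer, N.~Hope, and S.~M. Weinberg. RANDAO manipulation in the presence of MEV. arXiv:2610.02143, 2026.
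\bibitem{AW24} K.~Alpturer and S.~M. Weinberg. Optimal RANDAO manipulation in Ethereum. In \emph{AFT}, 2024.
\bibitem{BBBF18} D.~Boneh, J.~Bonneau, B.~B\"unz, and B.~Fisch. Verifiable delay functions. In \emph{CRYPTO}, 2018.
\bibitem{BNPW19} J.~Brown-Cohen, A.~Narayanan, A.~Psomas, and S.~M. Weinberg. Formal barriers to longest-chain proof-of-stake protocols. In \emph{EC}, 2019.
\bibitem{CM19} J.~Chen and S.~Micali. Algorand: A secure and efficient distributed ledger. \emph{Theoretical Computer Science}, 777:155--183, 2019.
\bibitem{CI93} R.~Cleve and R.~Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.
\bibitem{FGHHWY24} M.~V.~X. Ferreira, A.~Ganesh, J.~Hourigan, H.~Huh, S.~M. Weinberg, and C.~Yu. Computing optimal manipulations in cryptographic self-selection proof-of-stake protocols. In \emph{EC}, 2024.
\bibitem{FHWY22} M.~V.~X. Ferreira, Y.~L.~S. Hahn, S.~M. Weinberg, and C.~Yu. Optimal strategic mining against cryptographic self-selection in proof-of-stake. In \emph{EC}, 2022.
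\bibitem{JS07} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75:241--257, 2007.
\bibitem{KRDO17} A.~Kiayias, A.~Russell, B.~David, and R.~Oliynykov. Ouroboros: A provably secure proof-of-stake blockchain protocol. In \emph{CRYPTO}, 2017.
\bibitem{Kin62} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem{MT10} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, 57(2), 2010.
\bibitem{NTSL25} \'A.~Nagy, J.~Tapolcai, I.~A. Seres, and B.~Lad\'oczki. Forking the RANDAO: Manipulating Ethereum's distributed randomness beacon. Cryptology ePrint Archive, Paper 2025/037.
\bibitem{SC26} Z.~Shang and K.~Chen. Economic security of VDF-based randomness beacons: Models, thresholds, and design guidelines. arXiv:2604.04744, 2026.
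\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:beacon}}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
If $K=J$, nothing changes, and $g\ge0$.

If $K>J$, position $J+1$ rises from $0$ to $1$, the next $K-J-1$ positions rise from $\alpha$ to $1$, and position $K+1$ falls from $\alpha$ to $0$. The change is at most $p+(1-\alpha)p(K-1)-\alpha b=g(K)$.

If $K<J$, position $K+1$ falls from $1$ to $0$. The only position that rises is $J+1$, from $0$ to $\alpha$. The change is at most $\alpha p-b$. This is at most $g(0)$, and it is at most $\alpha(p-b)\le g(K)$ for $K\ge1$.
\end{proof}

We use two standard bounds. Let $X_1,X_2,\dots$ be i.i.d.\ with mean $-d\le0$ and variance $V$. Then
\begin{equation}\label{eq:walk}
\E\Bigl[\max_{0\le n\le T}\sum_{k\le n}X_k\Bigr]\le2\sqrt{VT},
\qquad\text{and if }d>0,\qquad
\E\Bigl[\sup_{n\ge0}\sum_{k\le n}X_k\Bigr]\le\frac V{2d}.
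\end{equation}
The first is Doob's $L^2$ inequality applied to the centered sums. The second is Kingman's bound \cite{Kin62}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: bounded marginal values.}
Let $F^p(z)=\max_{z'\ge z}(F(z')-p\|z'-z\|_1)$, so that $F^p\ge F$. We claim that its marginal values lie in $[b,p]$. Suppose $z_j=0$. Every candidate $z'$ for $z+e_j$ is a candidate for $z$ at extra cost $p$, which gives the upper bound. For the lower bound, let $z'$ be optimal for $z$. If $z'_j=1$, using $z'$ for $z+e_j$ saves $p\ge b$. If $z'_j=0$, using $z'+e_j$ adds at least $b$.

\emph{Step 2: streams.}
For $j\ge1$, define stream $j$ by $\xi_{j,1}=\rho_j$ and $\xi_{j,i+1}=\sigma_{\sel(\xi_{j,i})}(\xi_{j,i})$. Almost surely no message repeats, so all the $\xi_{j,i}$ are independent and uniform. The validators that they select are adversarial independently with probability $\alpha$.

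The lanes start on streams $1,\dots,\ell$. A proposal advances its lane along the current stream, and the $k$th miss moves its lane to the start of stream $\ell+k$. Let $K_k$ be the number of adversarial validators before the first honest one in stream $\ell+k$. The $K_k$ are i.i.d.\ with the geometric law used in \eqref{eq:theta}, and they do not depend on the strategy.

At any time, the adversary knows each stream up to the first honest validator whose reveal is unpublished. That reveal is independent of everything the adversary knows. Hence the remaining ownership bits of the stream are still i.i.d.\ Bernoulli$(\alpha)$.

\emph{Step 3: a potential.}
Let $y^t_j$ be the probability that the adversary owns slot $j$, given its information after slot $t$ and assuming no further misses. For $j\le t$ this is $z_j$. The later entries of each lane form some $\lambda_J$. Let $\bar F(y)$ be the expectation of $F^p$ on independent bits with means $y_1,\dots,y_T$, and put
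\[
\Psi(y)=\bar F(y)+b\sum_{j>T}(y_j-\alpha).
\]
Each partial derivative of $\bar F$ is an average of marginal values of $F^p$, so $\Psi$ satisfies the hypothesis of Lemma~\ref{lem:miss}.

Replacing a subsequence $(\alpha,\alpha,\dots)$ by $\lambda_K$, with $K$ an independent geometric variable, amounts to exposing independent bits until the first zero. By the tower property, this preserves the expectation of $\Psi$. The infinite sum causes no difficulty because $\E[K]<\infty$. Applying this to all lanes gives
\[
\E[\Psi(y^0)]=\bar F(\alpha,\alpha,\dots)=H+\Sur_p,
\]
where $H$ is the honest expected reward.

Now consider one slot. If the adversary proposes, $y$ does not change. If an honest validator proposes, the rest of its lane undergoes the replacement just described, so $\Psi$ is unchanged in conditional expectation. At the $k$th miss, the rest of the lane changes from some $\lambda_J$ to $\lambda_{K_k}$, so $\Psi$ rises by at most $g(K_k)$. Therefore
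\[
\E[\Psi(y^T)]\le H+\Sur_p+\E\Bigl[\sum_{k\le M}g(K_k)\Bigr].
\]

\emph{Step 4: paying for the misses.}
Beyond slot $T$, each lane of $y^T$ has exactly one entry below $\alpha$. Hence $\Psi(y^T)\ge F^p(z)-\alpha b\ell\ge F(z)-\alpha b\ell$. By Definition~\ref{def:reward},
\[
\Gain_T\le\E[F(z)]-(c+\kappa)\E[M]-H
\le\Sur_p+\alpha b\ell+\E\Bigl[\max_{0\le n\le T}\sum_{k\le n}\bigl(g(K_k)-c-\kappa\bigr)\Bigr].
\]
Taking the maximum allows $M$ to depend on the entire list. The summands are i.i.d.\ with mean $\theta-c-\kappa\le0$ and variance $V$, so \eqref{eq:walk} completes the proof.
\end{proof}

\subparagraph*{Accidental misses.}
Suppose that $F(z)=m\sum_tz_t$ and that honest validators miss independently with a fixed probability. Take $b=p=m$. Under honest play every slot still uses a new stream element, so $z$ is still i.i.d. If the $k$th miss overall is an accident, it replaces $(\alpha,\alpha,\dots)$ by $\lambda_{K_k}$ and changes $\Psi$ by exactly $g(K_k)-\alpha m$. With $N\le T$ misses overall, of which $M$ are the adversary's, the total change at misses is at most $\alpha mM+\sum_{k\le N}(g(K_k)-\alpha m)$. By \eqref{eq:walk}, $\Gain_T\le\alpha m\ell+2\sqrt{VT}$ whenever $c+\kappa\ge\alpha m$. This argument keeps the profile fixed. In the rollover model, it therefore counts rollover from the adversary's own misses only, and not rewards inherited from honest accidents.

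\section{Proofs for Section~\ref{sec:slash}}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Write $\mu_t=\mu_{h_t}$ and $\Phi_{t,i}=\Phi_i(h_{t-1},a_t)$. Fix $j$ with $s+2\ell<j\le s+\ell+D$, and consider the $\ell+1$ numbers
\[
\mu_{j-\ell-1}(L_j),\ \mu_{j-\ell}(L_j),\ \dots,\ \mu_{j-1}(L_j).
\]
The last is $1$. The first is almost surely $0$, because $\mu_{j-\ell-1}$ is positive on a countable set and $L_j$ is atomless given $h_{j-\ell-1}$. At least $D-\ell$ of the intervals $(\tau_{i+1},\tau_i]$ contain none of these numbers. For each such $i$, the first number above $\tau_i$ follows one that is at most $\tau_{i+1}$. So $L_j\in\Phi_{t,i}$ for some $t\in\{j-\ell,\dots,j-1\}$, and this $t$ is in the sampled range.

There are $D-\ell$ choices of $j$. Hence there are at least $(D-\ell)^2$ triples $(t,i,j)$ with $(t,i)$ in the sampled range, $j>t$, and $L_j\in\Phi_{t,i}$. By (B1), the expected number of $j>t$ with $L_j\in\Phi_{t,i}$, given $h_t$, is $w_i(h_{t-1},a_t)$. Dividing by the $D^2$ pairs $(t,i)$ proves the lemma.
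\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
By (B1), the honest strategy earns $\alpha mT$. Since $c+\kappa<\alpha m$, we can choose $c'>c$, $\delta>0$, and an integer $D>\ell$ with
\begin{equation}\label{eq:slack}
\alpha m(1-\ell/D)^2-c'-\kappa-C/D\ge3\delta .
\end{equation}
Set
\[
\gamma=\frac{\delta}{\alpha m\ell}<1,\qquad
\tau_1=\frac12,\qquad
\tau_{i+1}=\frac{\gamma^2}{2}\,\tau_i\,(1-\alpha)^{\ell/\tau_i}.
\]
We have $|\Phi_i(h,r)|\le\ell/\tau_i$ and $w_i(h,r)\le\ell$. Since $\int_0^1\mu_{hr}(u)\,dr\le\mu_h(u)$, Markov's inequality gives, for every validator $u$,
\begin{equation}\label{eq:markov}
\Leb\{r:u\in\Phi_i(h,r)\}\le\frac{\tau_{i+1}}{\tau_i}\,\mathbf 1[\mu_h(u)>0].
\end{equation}
For $h=h_{t-1}$, let
\[
G_i(h)=\{r:\ \alpha m\,w_i(h,r)\ge c'+\kappa_t+\delta\},
\]
and call $(h,i)$ \emph{promising} if $\Leb(G_i(h))\ge\gamma$.

\emph{The strategy.}
Divide time into phases of $D+2\ell$ slots. In the phase that follows slot $s$, draw $(t,i)$ as in Lemma~\ref{lem:jump}. Let $h=h_{t-1}$, let $r$ be the reveal of $L_t$, and abbreviate $\Phi=\Phi_i(h,r)$ and $w=w_i(h,r)$. The adversary \emph{inspects} $\Phi$ if $(h,i)$ is promising, it owns $L_t$, $c_t\le c'$, and $r\in G_i(h)$. In that case $w>0$, so $\Phi$ is nonempty. If every member of the inspected set is honest, the adversary misses slot $t$, and we call $\Phi$ \emph{rejected}. Otherwise we call $\Phi$ \emph{accepted}. The adversary makes no other misses. For now, let $T$ be a multiple of the phase length.

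\emph{Step 1: different phases involve different validators.}
For each phase, let $W$ be the countable set of $u$ with $\mu_h(u)>0$ or $\mu_{hr}(u)>0$. It contains $L_t$ and $\Phi$. Condition on the play through slot $s$, and fix $u$ in the set $W$ of an earlier phase. Both $\mu_h(u)$ and $\mu_{hr}(u)$ have expectation at most the probability that $u$ is chosen after slot $s+\ell$ when nobody misses. This is $0$ by (B2). So the sets $W$ are almost surely disjoint. Moreover, by (B1), no member of $\Phi$ is among $L_1,\dots,L_t$.

The history depends on ownership only through the proposers of drawn slots and the inspected sets. Thus, conditionally on the preceding play, $L_t$ is adversarial with probability $\alpha$, and an inspected set is rejected with probability $\pi=(1-\alpha)^{|\Phi|}$.

Let the \emph{record} consist of $h_T$, the draws $(t,i)$, the pairs $(v_j,c_j)$, the ownership of the proposers of drawn slots, and the withheld reveals. Given the record, a member of a rejected set is honest. A member of an accepted set is adversarial with probability $\alpha/(1-\pi)=\alpha+\alpha\pi/(1-\pi)$. Any other validator, apart from the proposers of drawn slots, is adversarial with probability $\alpha$. The drawn slots contribute $\alpha$ each in expectation. Hence
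\begin{equation}\label{eq:count}
\E\Bigl[\sum_{j\le T}z_j\Bigr]-\alpha T
=\E\Bigl[\sum_{\Phi\text{ accepted}}\frac{\alpha\pi}{1-\pi}\,\bigl|\{j\le T:L_j\in\Phi\}\bigr|\Bigr]-\alpha\,\E[Y],
\end{equation}
where $Y$ counts the slots whose proposer lies in a rejected set.

\emph{Step 2: accepted sets.}
An inspected set is accepted with probability $1-\pi$. The next $\ell$ slots then lie in the same phase and are all proposed. Their reveals are independent of ownership, so in expectation $w$ of these slots go to members of $\Phi$. The first term on the right of \eqref{eq:count} is therefore at least
\[
\E\Bigl[\sum_{\Phi\text{ inspected}}\alpha\pi w\Bigr]=\E\Bigl[\sum_{\Phi\text{ rejected}}\alpha w\Bigr].
\]

\emph{Step 3: rejected sets.}
We claim that $\E[Y]\le(\gamma\ell/2)\,\E[M]$. By Step 1, $L_j$ can belong only to a set rejected before slot $j$. If none of the slots $j-\ell,\dots,j-1$ is missed, then all those sets were fixed by slot $j-\ell-1$, and by (B2) $L_j$ almost surely avoids them. This leaves at most $\ell M$ slots.

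Condition on the record with the withheld reveals omitted. This determines $M$ and every $L_j$. By Step 1, the law of the play after a miss does not depend on the withheld reveal. The withheld reveals are thus conditionally independent, and the one withheld at $(h,i)$ has density proportional to
\[
\mathbf 1[r\in G_i(h)]\,(1-\alpha)^{|\Phi_i(h,r)|}.
\]
As $(h,i)$ is promising, this density is at most $1/(\gamma(1-\alpha)^{\ell/\tau_i})$. By \eqref{eq:markov}, a given validator $u$ lies in that rejected set with conditional probability at most
\[
\frac{\tau_{i+1}/\tau_i}{\gamma(1-\alpha)^{\ell/\tau_i}}\,\mathbf 1[\mu_h(u)>0]=\frac\gamma2\,\mathbf 1[\mu_h(u)>0].
\]
By Step 1, the indicator is nonzero in at most one phase. Taking $u=L_j$ for each remaining slot proves the claim.

\emph{Step 4: each miss is profitable on average.}
Each assigned slot is worth $m$ in expectation, and a miss costs at most $c'+\kappa_t$. Combining \eqref{eq:count} with Steps 2 and 3, and using $r\in G_i(h)$ and $\alpha m\gamma\ell=\delta$, we get
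\[
\Gain_T\ge\E\Bigl[\sum_{\Phi\text{ rejected}}\Bigl(\alpha mw-\frac\delta2-c'-\kappa_t\Bigr)\Bigr]\ge\frac\delta2\,\E[M].
\]

\emph{Step 5: misses occur at a positive rate.}
Condition on the play before a phase. By Lemma~\ref{lem:jump}, the bound on the mean fine, and \eqref{eq:slack}, the variable $\alpha mw-c'-\kappa_t$ has mean at least $3\delta$. It is at most $\alpha m\ell$, and it is below $\delta$ unless $r\in G_i(h)$. Hence $\Pr[r\in G_i(h)]\ge2\gamma$. Pairs that are not promising contribute at most $\gamma$ to this probability. So with probability at least $\gamma$, the pair is promising and $r\in G_i(h)$. Each phase therefore contains a miss with probability at least
\[
\gamma\cdot\alpha\cdot\Pr[c_t\le c']\cdot(1-\alpha)^{\ell/\tau_D}>0.
\]
Thus $\Gain_T$ grows linearly along multiples of the phase length. An incomplete phase changes it by a bounded amount, since each miss costs at most $c'+\kappa_t\le\alpha m\ell$.
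\end{proof}

\section{Proofs for Section~\ref{sec:refresh}}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
There are countably many choices of the family, the prefix, and the extension, so we may fix them. Condition on the runs of $\mathcal B$. These determine $h_s$, $Q$, and $R$, and the signatures of validators outside $R$ remain independent and uniform.

By (B1), we can couple the extension with an ideal run from $h_s$ so that the two agree until a member of $R$ proposes. In the ideal run, each $L_j$ with $j>s+\ell$ is atomless, so almost surely none lies in the finite set $Q\supseteq R$. If the first $\ell$ proposers also avoid $R$, then the two runs agree throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refresh}]
Let $\bar\kappa$ bound the fines, and choose an integer $D>\ell$ with
\[
\Delta:=(1-\alpha)(D-\ell)m-\ell\,(\E[c_t]+\bar\kappa)>0.
\]

\emph{The strategy.}
Use phases of $n=D+\ell(\ell+1)$ slots. For the phase that follows slot $s$, consider two courses of play.

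On the \emph{honest course}, every slot is proposed. Let $A$ be the set of its first $\ell$ proposers. On the \emph{deviating course}, each of the first $D$ slots is missed exactly when its proposer lies in $A$, and all later slots are proposed. Let $B$ be the set of validators chosen for those first $D$ slots. By (B1), $|B|=D$ and this course has at most $\ell$ misses.

The adversary follows the deviating course if it owns all of $A\cup B$, and the honest course otherwise. It can decide this at the start of the phase. It computes $A$ and then $B$ using its own signatures, and stops as soon as it meets an honest validator.

\emph{Step 1: the courses separate.}
Apply Lemma~\ref{lem:sep} to the branch that follows the deviating course through slot $s+D$. No member of $A$ proposes on it: up to slot $s$ by (B1), and afterwards by construction. So the honest course chooses no member of $B$ after slot $s+\ell$. By (B1), it also chooses no member of $A$ after that slot. Exactly $\ell$ of its proposers therefore lie in $A\cup B$, compared with at least $D$ on the deviating course.

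\emph{Step 2: each phase starts afresh.}
We show by induction that, at the start of each phase, no continuation of the actual history chooses a member of an earlier set $A$ or $B$. This is vacuous for the first phase.

Assume it for the current phase. Either course contains $\ell$ consecutive proposed slots whose proposers avoid $A\cup B$. On the honest course, take slots $s+\ell+1,\dots,s+2\ell$, by Step 1. On the deviating course, the last $\ell(\ell+1)$ proposers avoid $B$ and at most $\ell$ of them lie in $A$, by (B1). So one of their $\ell+1$ consecutive groups of $\ell$ avoids both sets.

These $\ell$ proposers also avoid the sets of earlier phases, by induction, and all validators chosen earlier in the actual history, by (B1). Apply Lemma~\ref{lem:sep} to the family consisting of the actual branch up to just before these slots, together with the branches defining every set $A$ and $B$ so far, cut off after slot $\ell$ and slot $D$ of their phases, respectively. This gives the claim for the next phase.

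\emph{Step 3: the gain.}
Condition on the runs of all branches and on the ownership of the earlier sets $A$ and $B$. This fixes both courses of the current phase. By Step 2, the validators on them are adversarial independently with probability $\alpha$. In particular, the honest course assigns $\alpha n$ slots to the adversary in expectation.

The adversary deviates with probability $\pi=\alpha^{|A\cup B|}\ge\alpha^{\ell+D}$. Given that it does, the validators outside $A\cup B$ remain adversarial with probability $\alpha$. By Step 1, the deviating course then has at least $(1-\alpha)(D-\ell)$ more adversarial slots in expectation than the honest course. The misses are independent of the pairs $(v_t,c_t)$, so they cost at most $\ell(\E[c_t]+\bar\kappa)$ in expectation.

Every phase therefore earns at least $\alpha mn+\alpha^{\ell+D}\Delta$ in expectation, while the honest strategy earns $\alpha mn$. An incomplete phase changes the gain by a bounded amount, so
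\[
\liminf_{T\to\infty}\frac{\Gain_T}{T}\ge\frac{\alpha^{\ell+D}\Delta}{n}>0.\qedhere
\]
\end{proof}

\end{document}
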